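# Optimal Regret for Reducing Multivariate Quantile Regression to Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quanting algorithm reduces quantile regression to one binary classification problem, with regret linear in the regret $r$ of the classifier. We ask what is possible when the output is a vector. Among convex, positively homogeneous losses, only coordinatewise sums of pinball losses admit a linear bound. Every other loss forces regret at least $r^{3/4}$, up to logarithms, on every non-adaptive reduction. For the geometric median and all geometric quantiles, we attain the exponent $3/4$ with a polynomial-time reduction whose guarantee does not depend on the dimension. A second round of training raises the exponent to $1$. We also find the optimal exponent for every sum of pinball losses of linear aggregates.

## 1 Introduction

Quantile regression with a vector output is the problem of learning a map $Q$ from a feature space $X$ to $\mathbb R^d$ that makes $E_{(x,y)\sim D}\,\ell(y-Q(x))$ small, where $\ell$ is convex and grows linearly along every ray. For $d=1$ such a loss is a multiple of the pinball loss, and the best $Q$ is a conditional quantile. Two families are especially useful when $d>1$:

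1. *Geometric quantiles* [5] use the Euclidean norm plus a linear tilt. They include the geometric median, a standard robust substitute for the mean.

2. *Aggregated losses* charge a single plan for its shortfall or excess in several totals at once, such as the demand in each store, each region and the whole country.

For $d=1$, Langford, Oliveira and Zadrozny [12] showed that the problem is no harder than classification. Their Quanting algorithm builds one binary training set, and a classifier with regret $r$ on it yields a quantile predictor with regret at most $r$. Classical general-purpose reductions lose either a square root or a factor that grows with the number of possible predictions, which here is infinite. It is natural to ask how far Quanting's stronger guarantee reaches.

The table summarizes our answer. Each entry is the best regret that a reduction can guarantee, ignoring logarithmic factors.

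| Loss | Rounds of training | Regret |
|---|---|---|
| Coordinatewise pinball, in some basis | 1 | at most $r$ [12] |
| Every other quantile loss | 1 | at least $r^{3/4}$ |
| Geometric, any $d\ge2$ | 1 | exactly $r^{3/4}$ |
| Geometric, any $d$ | 2 | at most $r$ |
| Aggregated, of width $k$ | 1 | exactly $r^{(k+1)/2k}$ |

The lower bounds allow arbitrary binary problems and unlimited computation.

## 2 Basic Details

Outputs lie in the Euclidean unit ball $B\subset\mathbb R^d$. We write $I(\cdot)$ for an indicator and set $\operatorname{sign}0=1$. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on the loss. In the upper bounds for geometric losses, they depend only on the norm of the tilt.

**Definition 1** *(Quantile loss) A quantile loss is a convex, positively homogeneous function $\ell:\mathbb R^d\to[0,\infty)$ that vanishes only at $0$. It is*

- geometric *if $\ell(u)=|u|+\tau\cdot u$, with tilt $|\tau|<1$;*
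- aggregated *if $\ell(u)=\sum_{j=1}^m|\omega_j\cdot u|+\tau\cdot u$, with the $\omega_j$ nonzero and pairwise non-parallel;*
- separable *if, in some basis, it is a sum of one-dimensional quantile losses of the coordinates.*

A quantile loss that is a weighted sum of pinball losses of linear functions is aggregated. For an aggregated loss, call $e\ne0$ *elementary* if the $\omega_j$ orthogonal to $e$ span a hyperplane. The *width* of the loss is

$$k=\max_{e\text{ elementary}}\ \dim\operatorname{span}\{\omega_j:\omega_j\cdot e\neq0\}.$$

In matroid terms, this is the largest rank of a cocircuit. Width $1$ is the separable case. Scoring $d\ge2$ items and their total gives $k=2$. Scoring every node of a complete binary hierarchy of depth $h$ gives $k=2h$.

For a measure $p$ on $B$, put $f_p(a)=\int\ell(y-a)\,dp(y)$ and $\operatorname{reg}(p,a)=f_p(a)-\min f_p$. The *quantile regret* of $Q$ is $E_x\operatorname{reg}(D|x,Q(x))$.

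### 2.1 Reductions

**Definition 2** *(Reduction) A reduction consists of* questions *and a* decoder. *The questions are jointly measurable functions $v_t:B\to\mathbb R$, indexed by a $\sigma$-finite measure space $(T,\mu)$, whose* weight *$W=\sup_y\int|v_t(y)|\,d\mu(t)$ is finite. The decoder is a possibly randomized map from answers $c:T\to\{\pm1\}$ to $\mathbb R^d$.*

An example $(x,y)$ produces the binary examples $((x,t),\operatorname{sign}v_t(y))$ with importance $|v_t(y)|\,d\mu(t)$. The prediction $Q(x)$ is decoded from the classifier's answers at $x$. Quanting uses $v_t(y)=q-I(y<t)$.

Write $v(p)=\int v\,dp$. The correct answer to question $t$ is the sign of $v_t(D|x)$, and wrong answers have cost

$$\operatorname{cost}(p,c)=\int|v_t(p)|\,I(c_tv_t(p)<0)\,d\mu(t).$$

After rejection sampling on the importances, the ordinary 0/1 regret of the classifier is

$$r=\frac{E_x\operatorname{cost}(D|x,c(x))}{E_y\int|v_t(y)|\,d\mu(t)},\qquad\text{so that}\qquad E_x\operatorname{cost}\le Wr.\tag{1}$$

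Here $0/0=0$. Consider the worst quantile regret of a reduction over all $D$ and all classifiers of regret at most $r$. Let $\Phi_\ell(r)$ be its infimum over reductions, which may be tuned to $r$.

**Theorem 1** *(Regret Exponents) For every quantile loss $\ell$ and all small $r$:*

*(a) If $\ell$ is separable, then $\Phi_\ell(r)\lesssim r$. Otherwise $\Phi_\ell(r)\gtrsim(r/\log\frac1r)^{3/4}$.*

*(b) If $\ell$ is geometric, then $\Phi_\ell(r)\lesssim(r\log^2\frac1r)^{3/4}$, with a constant independent of $d$.*

*(c) If $\ell$ is aggregated with width $k\ge2$, then $r^{(k+1)/2k}\lesssim\Phi_\ell(r)\lesssim(r\log^2\frac1r)^{(k+1)/2k}$.*

The separable case is Quanting [12, Lemma 1] applied to each coordinate. Section 4 proves the other upper bounds, and Section 5 proves the lower bounds.

## 3 An Algorithm

Our decoders fit a distribution to the classifier's answers and then predict as if it were true. Define

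$$\operatorname{sep}(p,p')=\int\min(|v_t(p)|,|v_t(p')|)\,I(v_t(p)v_t(p')<0)\,d\mu(t).$$

When $p$ and $p'$ disagree on a question, any answer is wrong for one of them. Hence

$$\operatorname{sep}(p,p')\le\operatorname{cost}(p,c)+\operatorname{cost}(p',c).\tag{2}$$

We use two kinds of questions. Fix a resolution $n=2^L\ge2$, put $\varepsilon=L/n$, and let $\Theta$ be the multiples of $1/n$ in $[-1,1]$.

- *Tree questions* apply to a label $z$ with $n$ values, placed at the leaves of a complete binary tree. For each internal node $N$, with left child $N_0$, and each $\theta\in\Theta$, we ask $I(z\in N_0)-\theta I(z\in N)$ with $\mu$-mass $1/n$.
- *Level questions* apply to a function $g$ of the label with $|g|\le1$ and a center $\theta_0\in[-1,1]$. For each $\theta\in\Theta$, we ask $g-\theta$ with mass $1/(n|\theta-\theta_0|+1)$.

Each kind has weight $O(L)$. Level questions are most sensitive when $g(p)$ is near the center.

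**Lemma 1** *(Separation) For tree questions, the total variation distance satisfies $\operatorname{TV}(p,p')^2\lesssim L\operatorname{sep}(p,p')+\varepsilon^2$. For level questions, with $u=g(p)$ and $u'=g(p')$,*

$$\frac{(u-u')^2}{|u-\theta_0|+|u-u'|+1/n}\lesssim\operatorname{sep}(p,p')+\frac1n.$$

*Proof:* For $u,u'\in[-1,1]$, comparison with an integral gives

$$\frac1n\sum_{\theta\in\Theta\text{ between }u,u'}\min(|u-\theta|,|u'-\theta|)\ \ge\ \frac{(|u-u'|-1/n)_+^2}{4}\ \ge\ \frac{(u-u')^2}8-\frac1{4n^2}.$$

Each $\theta$ in the sum has $|\theta-\theta_0|\le|u-\theta_0|+|u-u'|$, which proves the second claim.

For the first, let $u_N,u_N'$ be the conditional probabilities of $N_0$ given $N$, and let $m_N=\min(p(N),p'(N))$. Then $\sum_Nm_N\le L$, and the display gives $\sum_Nm_N(u_N-u_N')^2\lesssim\operatorname{sep}+L/n^2$. Coupling the two walks down the tree gives $\operatorname{TV}\le\sum_Nm_N|u_N-u_N'|$. Now apply Cauchy–Schwarz. ∎

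Let $\ell$ be geometric. For a standard Gaussian vector $w$ and $\kappa=\sqrt{\pi/2}$, we have $|u|=\kappa E_w|w\cdot u|$. So it suffices to learn one-dimensional projections of $y$. Every minimizer of $f_p$ has norm at most $R=2/(1-|\tau|)$, because $f_p(a)\ge(1-|\tau|)(|a|-1)$ and $f_p(0)\le1+|\tau|$. Let $G$ consist of $n$ equally spaced points from $-L$ to $L$.

---

**Algorithm 1** Sliced-Quanting-train (classifier learner, training set, tilt $\tau$)

1. For each example $(x,y)$:
   - (a) Draw a Gaussian $w$, and let $z$ be the point of $G$ nearest to $w\cdot y$.
   - (b) Form the tree questions for $z$, with masses multiplied by $L$.
   - (c) For each $t\in G$ and each center $\pm|\tau|$, form the level questions for $\operatorname{sign}(t-z)$, with masses multiplied by the spacing of $G$.
2. Train one classifier on the resulting examples, with $w$ and the name of the question as extra features.

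---

**Algorithm 2** Sliced-Quanting-test (classifier, features $x$)

1. For each $w$, let $\hat p_w$ be a distribution on $G$ that minimizes the cost of the answers at $(x,w)$.
2. Return a minimizer over $|a|\le R$ of $\hat f(a)=\kappa E_w\int|z-w\cdot a|\,d\hat p_w(z)-\tau\cdot a$.

---

The total weight is $O(L^2)$. Here and below, ties are broken by a fixed measurable rule.

## 4 Reductions Analysis

### 4.1 Geometric quantiles

A prediction close to the optimum is controlled by the tree questions. A distant prediction with small regret means that $f_p$ is nearly flat along a segment. The next lemma shows that the level questions are then near their centers.

**Lemma 2** *(Flat Segments) Let $\ell$ be geometric, and let $a^*$ minimize $f_p$ for a distribution $p$. Let $\hat a=a^*+\delta e$, with $\delta>0$, $|e|=1$, $|\hat a|\le R$ and $\Delta=\operatorname{reg}(p,\hat a)>0$. Put $m_w(t)=E_y\operatorname{sign}(t-w\cdot y)$, and let $J_w$ be the interval between $w\cdot a^*$ and $w\cdot\hat a$. Then*

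$$A:=E_w\int_{J_w}\big||m_w(t)|-|\tau|\big|\,dt\ \lesssim\ \Delta/\delta+\Delta^{2/3}.$$

*Proof:* Put $a(s)=a^*+se$ and $F(s)=f_p(a(s))$. Let $u$ be the unit vector from $y$ to $a(s)$, and let $\phi\in[0,\pi/2]$ be its angle with the line $\mathbb Re$. Put $\varsigma=\operatorname{sign}(u\cdot e)$ and $b(s)=E_y\varsigma$.

The function $|a(s)-y|$ has first derivative $\varsigma\cos\phi$. Its second derivative is $\sin^2\phi/|a(s)-y|$, with a convex kink if $y$ is on the line. Since $1-\cos\phi\le\sin^2\phi$,

$$F''\gtrsim E_y\sin^2\phi\quad\text{and}\quad|b-\tau\cdot e|\le|F'|+E_y\sin^2\phi.\tag{3}$$

The first holds in the sense of measures, and the second for almost every $s$. Also $E_w[(w\cdot e)\operatorname{sign}(w\cdot u)]=u\cdot e/\kappa$, so

$$E_w\Big[|w\cdot e|\,\big|\operatorname{sign}(w\cdot u)-\varsigma\operatorname{sign}(w\cdot e)\big|\Big]=\frac{1-\cos\phi}\kappa\le\sin^2\phi.$$

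Substitute $t=w\cdot a(s)$ in $A$ and compare $m_w(t)$ with $b(s)\operatorname{sign}(w\cdot e)$. Using (3) and $\int_0^\delta|F'|=\Delta$, we get

$$A\le\Delta+2\Lambda+\delta(|\tau|-|\tau\cdot e|),\qquad\Lambda=\int_0^\delta E_y\sin^2\phi\,ds.\tag{4}$$

We first bound $\Lambda$. Fix $y$ at distance $\varrho>0$ from the line and at distance $d_y$ from the segment. Let $a(s_y)$ be the nearest point of the segment, and put $l=\min(d_y,\delta)$. We have $\sin\phi=\varrho/|a(s)-y|$ and $|a(s)-y|^2\ge d_y^2+(s-s_y)^2$. Therefore $\int_0^\delta\sin^2\phi\,ds\le\pi\varrho^2l/d_y^2$.

On a subinterval of length $l$ containing $s_y$, we have $|a(s)-y|\le2d_y$. Since $l/d_y\gtrsim\delta$,

$$\int_0^\delta(\delta-s)\frac{\sin^2\phi}{|a(s)-y|}\,ds\ \ge\ \frac{\varrho^2l^2}{16d_y^3}\ \gtrsim\ \delta\int_0^\delta\sin^2\phi\,ds.$$

By Taylor's formula and $F'(0+)\ge0$, the left side has expectation at most $\Delta$. Hence $\Lambda\lesssim\Delta/\delta$.

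The last term of (4) vanishes unless the component $\tau_\perp$ of $\tau$ orthogonal to $e$ is nonzero. In that case it is at most $\delta|\tau_\perp|^2/|\tau|$. Move $a(s)$ a distance $t$ in the direction of $\tau_\perp$. Its distance from $y$ grows by at most

$$t\sin\phi+\min\big(t,\ t^2/|a(s)-y|\big)\le t\sin\phi+t^{3/2}|a(s)-y|^{-1/2}.$$

The tilt term falls by $t|\tau_\perp|$, while $f_p$ can fall by at most $\Delta$. Averaging over $y$ and $s\in[0,\delta]$ gives

$$|\tau_\perp|\lesssim\Delta/t+\sqrt{\Lambda/\delta}+\sqrt{t/\delta}.$$

Taking $t=\Delta^{2/3}\delta^{1/3}$ yields $\delta|\tau_\perp|^2\lesssim\Lambda+\Delta^{2/3}$. ∎

**Theorem 2** *(Sliced Quanting Regret Transform) For every $d$, every $D$ and every classifier of regret $r$, Algorithm 2 has quantile regret $O\big((L^2r+L/n)^{3/4}\big)$.*

*Proof:* Fix $x$, and put $p=D|x$ and $\rho=\operatorname{cost}(p,c)+\varepsilon$. Let $\hat a$ be the output, and use the notation of Lemma 2. By (1) and Jensen's inequality, it suffices to show $\Delta\lesssim\rho^{3/4}$. Since $\Delta\lesssim1$, we may assume that $\rho\le1$. We may also assume that $\Delta/\rho$ exceeds a large constant.

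Let $p_w$ be the law of the rounded projection $z$. Let $M_w(t)$ and $\hat M_w(t)$ be the means of $\operatorname{sign}(t-z)$ under $p_w$ and $\hat p_w$. The grid spacing and the Gaussian tail give $E_w|z-w\cdot y|\lesssim\varepsilon$. This has two consequences. First, $E_w\int|M_w-m_w|\,dt\lesssim\varepsilon$. Second, replacing $\hat p_w$ by $p_w$ in $\hat f$ gives $f_p$, up to a constant and an error $O(\varepsilon)$.

The derivative of $t\mapsto\int|z-t|\,dp_w$ is $M_w$, and $\hat f(\hat a)\le\hat f(a^*)$. Therefore

$$\Delta\le\kappa S+O(\varepsilon),\qquad S=E_w\int_{J_w}|M_w-\hat M_w|\,dt,\tag{5}$$

and so $\Delta\lesssim S$. By (2), the separation between $p_w$ and $\hat p_w$ averages to at most $2\rho$. Lemma 1 for the tree questions and Cauchy–Schwarz give

$$S\le2\delta\,E_w\big[|w\cdot e|\operatorname{TV}(p_w,\hat p_w)\big]\lesssim\delta\sqrt\rho.\tag{6}$$

Lemma 1 for the level questions, applied with the nearer center, gives

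$$E_w\int\frac{(M_w-\hat M_w)^2}{\big||M_w|-|\tau|\big|+|M_w-\hat M_w|+1/n}\,dt\lesssim\rho.$$

Cauchy–Schwarz on $J_w$ turns this into $S^2\lesssim\rho(A+S+\varepsilon)$, and hence $S^2\lesssim\rho A+\rho^2$. By (6), $\Delta/\delta\lesssim\sqrt\rho$. Lemma 2 now gives

$$\Delta^2\lesssim\rho^{3/2}+\rho\Delta^{2/3},$$

which implies $\Delta\lesssim\rho^{3/4}$. ∎

Taking $n$ of order $1/r$ proves Theorem 1(b).

The decoder can be run in polynomial time. For each $w$, step 1 needs $O(n^2)$ classifier evaluations and one linear program. The vector $\kappa\hat M_w(w\cdot a)w-\tau$ is an unbiased subgradient of $\hat f$ with second moment $O(d)$. Averaged projected stochastic subgradient descent therefore reaches expected suboptimality $\eta$ with $O(d/\eta^2)$ directions. That error enters only in (5), and adds $O(\eta)$ to the regret.

### 4.2 Aggregated losses

We use a theorem of Rockafellar [14]. Every vector in a subspace of $\mathbb R^m$ is a sum of at most $m$ vectors of minimal nonempty support in that subspace, no two of which have opposite signs in any coordinate. In the subspace $\{(\omega_j\cdot u)_j:u\in\mathbb R^d\}$, minimal support means that $u$ is elementary.

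*Proof of the upper bound in Theorem 1(c):* Rescale $\ell$ so that $\sum_j|\omega_j|+|\tau|\le1$. Round $\omega_j\cdot y$ to a value $z_j$ on a uniform $n$-point grid in $[-1,1]$. For any tuple $P=(p_1,\dots,p_m)$ of distributions on the grid, put

$$F_P(a)=\sum_j\int|z-\omega_j\cdot a|\,dp_j(z)-\tau\cdot a.$$

Since $|F_P(a)-\ell(-a)|\le m$, all minimizers lie in a fixed ball. For the true marginals, $F_P$ equals $f_p$ up to a constant and an error $O(1/n)$.

Ask the tree questions for each $z_j$, with masses multiplied by $L$. For each of the finitely many unit elementary vectors $e$, also ask the level questions with center $0$ for

$$g_{a,e}=\sum_j(\omega_j\cdot e)\operatorname{sign}(\omega_j\cdot a-z_j)-\tau\cdot e.$$

Here $a$ ranges over a sufficiently large fixed ball, with Lebesgue measure. The weight is $O(L^2)$, and costs depend only on the marginals. The decoder finds a tuple $\hat P$ of least cost and returns a minimizer $\hat a$ of $F_{\hat P}$.

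Let $P$ be the true tuple, let $a^*$ minimize $F_P$, and put $\Delta=F_P(\hat a)-F_P(a^*)$ and $\rho=\operatorname{cost}(P,c)+\varepsilon$. Write $a^*-\hat a=\sum_iu_i$ by Rockafellar's theorem. Increments of a convex function of one variable are superadditive over steps of the same sign, so

$$-\Delta\ge\sum_i\big(F_P(\hat a+u_i)-F_P(\hat a)\big).$$

Thus $F_P$ falls by at least $\Delta/m$ along some $u_i=\delta e$, where $e$ is a unit elementary vector. Agreement of signs gives $\delta\lesssim1$.

Let $-\sigma(s)$ be the right derivative of $F_P(\hat a+se)$. The right derivative of $F_{\hat P}$ at $\hat a$ along $e$ is nonnegative. So (2) and the tree questions give $\sigma(s)\le\sigma(0)\lesssim\sqrt\rho$.

Next fix $s\in(0,\delta]$ with $\sigma(s)>0$, and let $V=\operatorname{span}\{\omega_j:\omega_j\cdot e\ne0\}$. Consider the points

$$a=\hat a+\tfrac s2e+u+u',\qquad u\in V,\ |u|\le c_0s,\qquad u'\perp V,\ |u'|\le1,$$

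where $c_0$ is a small constant. They have volume $\gtrsim s^k$. Whenever $\omega_j\cdot e\ne0$, the number $\omega_j\cdot a$ lies strictly between $\omega_j\cdot\hat a$ and $\omega_j\cdot(\hat a+se)$. By monotonicity of each term, $g_{a,e}(\hat P)\ge0$ and $g_{a,e}(P)\le-\sigma(s)$. Integrating Lemma 1 over these points gives $s^k\sigma(s)\lesssim\rho$. Therefore

$$\Delta\lesssim\int_0^\infty\min(\sqrt\rho,\ \rho s^{-k})\,ds\lesssim\rho^{(k+1)/2k}.$$

Apply (1) and Jensen's inequality, with $n$ of order $1/r$. ∎

### 4.3 A second round

In a *two-round* reduction, a second family of questions at $x$ may depend on the answers to the first family at $x$. Costs and importances are summed over both rounds in (1).

**Theorem 3** *(Two Rounds) Every geometric loss has a two-round reduction with quantile regret $O(L^3r+L^2/n)$, with a constant independent of $d$.*

The function $f_p$ can be flat in only one direction. The first round finds a curve along the flat valley, and the second compares points of that curve.

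*Proof:* Round labels to a finite $\varepsilon$-net of $B$, which changes regrets by $O(\varepsilon)$. All distributions below live on this net.

The first round asks the tree questions of Algorithm 1. Let $p^\circ$ minimize their cost. For the second round, draw $y,y'$ independently from $p^\circ$, and let $h$ be a unit vector parallel to $y-y'$. For $|t|\le R$, let $\Gamma(t)$ minimize $f_{p^\circ}$ on $\{a:|a|\le R,\ h\cdot a=t\}$. Whenever $|t-t'|\ge1/n$ and $|\Gamma(t)-\Gamma(t')|\le3|t-t'|$, ask the level questions with center $0$ for

$$g_{t,t'}(\cdot)=\frac{\ell(\cdot-\Gamma(t))-\ell(\cdot-\Gamma(t'))}{6|t-t'|},\qquad\text{with measure }\frac{dt\,dt'}{|t-t'|}.$$

The total weight is $O(L^2)$. The decoder finds $p'$ of least total cost and returns a minimizer $a'$ of $f_{p'}$.

Let $p$ be the true law and $a^*$ a minimizer of $f_p$. Put $\rho=\operatorname{cost}(p,c)+\varepsilon$. Each of $p,p',p^\circ$ has first-round cost at most $\rho$. By the calculation in (5) and (6), the difference $\psi$ of any two of $f_p,f_{p'},f_{p^\circ}$ satisfies

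$$|\psi(a_1)-\psi(a_2)|\lesssim\sqrt\rho\,|a_1-a_2|+\rho.\tag{7}$$

From now on, let $\psi=f_p-f_{p'}$ and $\Delta=\psi(a')-\psi(a^*)$. On the segment from $a^*$ to $a'=a^*+\delta e$, both $f_p$ and $f_{p'}$ are within $\Delta$ of their minima. By (1), it suffices to show $\Delta\lesssim L\rho$. Assume $\Delta\ge K\rho$ for a large constant $K$. Then (7) gives $\delta\gtrsim\Delta/\sqrt\rho\ge\sqrt{K\Delta}$.

*The direction $h$ is often aligned with $e$.* By (7), $f_{p^\circ}$ varies by $O(\delta\sqrt\rho)$ along the segment. By convexity, its slope is $O(\sqrt\rho)$ on the middle third. Apply (3), which holds for any distribution, to $p^\circ$. It gives a point of the segment where

$$E\sin^2\phi\lesssim\sqrt\rho/\delta\lesssim1/K\quad\text{and}\quad|b|\le|\tau|+O(1/K).$$

So each of the two opposite cones at this point, with axis $e$ and half-angle $\pi/3$, has $p^\circ$-mass at least $(1-|\tau|)/4$. With constant probability, $y$ and $y'$ fall in opposite cones, and then $|h\cdot e|\ge1/2$. Fix such an $h$.

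*The curve follows the segment.* Let $a_t$ be the point of the segment with $h\cdot a_t=t$. Here $t$ ranges over an interval $J$ of length at least $\delta/2$. Move from $a_t$ toward $\Gamma(t)$ by the distance $l=\min(|\Gamma(t)-a_t|,\delta)$. This does not increase $f_{p^\circ}$, so by (7) the new point has $p$-regret $O(\Delta+l\sqrt\rho)$.

By convexity, the same bound holds on the triangle that this point forms with $a^*$ and $a'$. The triangle has base $\delta$, height at least $l/2$ and perimeter at most $4\delta$. It therefore contains a disc of radius $l/8$. On any plane, the Laplacian of $|a-y|$ is at least $1/|a-y|\gtrsim1$, so $f_p$ varies by $\gtrsim l^2$ on that disc. Hence $l^2\lesssim\Delta+l\sqrt\rho$, and $l\lesssim\sqrt\Delta$.

For large $K$ this forces $l<\delta$. Thus $|\Gamma(t)-a_t|\lesssim\sqrt\Delta$, and by (7) the point $\Gamma(t)$ has regret $O(\Delta)$ under both $p$ and $p'$.

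*The comparisons separate $p$ from $p'$.* Put $s_0=c_0\Delta/\sqrt\rho$, where $c_0$ is a small constant chosen before $K$. Place intervals $J_1,\dots,J_N$ in $J$, with the first and last of length $s_0$ at its two ends. Make each gap at least $s_0$ long and comparable to the lengths of its two neighbors. Letting the lengths grow geometrically toward the middle gives $N\lesssim L$.

Let $\psi_i$ be the average of $\psi\circ\Gamma$ on $J_i$. By (7), $|\psi_N-\psi_1|\ge\Delta/2$. Since $s_0\ge c_0\sqrt{K\Delta}$, every pair $(t,t')\in J_i\times J_{i+1}$ is asked. For such a pair, $|g_{t,t'}(p)|$, $|g_{t,t'}(p')|$ and $1/n$ are all $O(\Delta/|t-t'|)$. By Lemma 1, the separation for this $h$, plus $O(1/n)$, is at least a constant times

$$\sum_i\iint_{J_i\times J_{i+1}}\frac{(\psi(\Gamma(t))-\psi(\Gamma(t')))^2}{\Delta\,|t-t'|^2}\,dt\,dt'\ \gtrsim\ \sum_i\frac{(\psi_{i+1}-\psi_i)^2}\Delta\ \gtrsim\ \frac\Delta L.$$

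Averaging over $h$ and using (2) gives $\Delta\lesssim L\rho$. ∎

## 5 Lower Bounds

We look for pairs of distributions that need different predictions, but on which any fixed question rarely has different answers.

**Lemma 3** *(Hard Pairs) Let $(P,Z)$ be a random pair of signed measures on $B$ such that $P\pm Z$ are nonnegative, with total mass between fixed positive constants. Let $\nu$ be a distribution on $B$. Suppose that always*

$$\min f_P\ge\tfrac12(\min f_{P+Z}+\min f_{P-Z})+\Delta,\tag{8}$$

*and that every $\nu$-integrable $v$ satisfies*

$$E\big[\,|v(Z)|\,I(|v(P)|<|v(Z)|)\,\big]\le r\int|v|\,d\nu.\tag{9}$$

*Then $\Phi_\ell(Kr)\ge\Delta/K$, where $K$ depends only on the bounds on the mass.*

*Proof:* Fix a reduction. Let $x=(P,Z,\varsigma)$, with $\varsigma$ a fair sign. Half of the data has law proportional to $\Pr(dx)\,(P+\varsigma Z)(dy)$. The other half has a dummy feature value and labels drawn from $\nu$. The classifier answers $\operatorname{sign}v_t(P)$ at $x$, and answers correctly at the dummy value.

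An answer can be wrong only if $|v_t(P)|<|v_t(Z)|$, and it then costs at most $|v_t(Z)|$. By (9), the numerator in (1) is $O\big(r\iint|v_t|\,d\nu\,d\mu\big)$. The denominator is at least $\frac12\iint|v_t|\,d\nu\,d\mu$. So the classifier has regret $O(r)$.

The decoded point $a$ does not depend on $\varsigma$. By (8), the average of $\operatorname{reg}(P+Z,a)$ and $\operatorname{reg}(P-Z,a)$ is at least $\Delta$. ∎

Both constructions use one elementary fact. If $\xi$ is uniform on a ball of fixed radius and dimension, then $\beta\cdot\xi$ has density $O(1/|\beta_\parallel|)$, where $\beta_\parallel$ is the component of $\beta$ parallel to the ball. We write $[y]$ for the unit mass at $y$.

### 5.1 Aggregated losses

*Proof of the lower bound in Theorem 1(c):* Fix a unit elementary $e$ that attains the width, and let $C=\{j:\omega_j\cdot e\ne0\}$. Let $1/\delta$ be a large integer, and put $\gamma=\delta^k$. We use distributions $q_1,\dots,q_M$ of two kinds.

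The first kind are fixed point masses lying on no hyperplane $\omega_j^\perp$. Their functions $f_{q_i}$ are affine near $0$. Since $\nabla\ell(y)\cdot y=\ell(y)>0$, we can choose them so that their gradients positively span $\mathbb R^d$. One of them, $q_*$, then has nonzero slope along $e$.

For the second kind, take for each $j\in C$ a short segment parallel to $\omega_j$. It is centered on $\omega_j^\perp$ and meets none of the other hyperplanes. Let $q_j$ be uniform on $1/\delta$ equally spaced points of this segment.

Draw $a$ uniformly from a small fixed ball around $0$. Condition on $|\omega_j\cdot(a-y)|\ge c_0\delta$ for all $j\in C$ and all atoms $y$ of $q_j$. For small $c_0$, this event has probability at least $1/2$. Every $f_{q_i}$ is then affine within a distance of order $\delta$ from $a$. Also $\nabla f_{q_i}(a)=G_i+O(|a|+\delta)$ for fixed vectors $G_i$.

Let $S_a\in\mathbb R^M$ list the slopes $e\cdot\nabla f_{q_i}(a)$. Its coordinate $*$ is a nonzero constant. For $j\in C$, its coordinate $j$ is a nonconstant affine function of $\omega_j\cdot a$, up to an error $O(\delta)$. Put

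$$P=[a-e/2]+\sum_i\xi_iq_i,\qquad Z=\gamma q_*.$$

The point $a$ minimizes $f_P$ whenever $\sum_i\xi_i\nabla f_{q_i}(a)\in\partial\ell(-e)$. Since $e$ is elementary, $\partial\ell(-e)$ has an interior point $g_0$ relative to the hyperplane $\{g:g\cdot e=-\ell(-e)\}$. By positive spanning, $g_0=\sum_i\xi_i^0G_i$ with all $\xi_i^0>0$.

Draw $\xi$ uniformly from a ball of small fixed radius in the hyperplane $\{\xi:S_a\cdot\xi=-\ell(-e)\}$, centered at the projection of $\xi^0$. If both balls and $\delta$ are small, then the $\xi_i$ are bounded away from zero and $a$ minimizes $f_P$. The function $f_P$ is constant for a distance of order $\delta$ along $\pm e$, while $f_Z$ has slope of order $\gamma$. Hence (8) holds with $\Delta\gtrsim\gamma\delta$.

Now fix $v$ and put $\beta_i=v(q_i)$. With $\nu$ the average of the $q_i$, we have $|\beta|\lesssim\int|v|\,d\nu$. We may assume $\beta\ne0$. Let $H(a)$ be the distance from $\beta/|\beta|$ to the line $\mathbb RS_a$. Given $a$, the variable $v(P)$ has density $O(1/(|\beta|H(a)))$, and $|v(Z)|\le\gamma|\beta|$. So the left side of (9) is at most a constant times

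$$\gamma|\beta|\,E\min(1,\gamma/H(a)).$$

Suppose $H(a),H(a')\le t$. Then $S_{a'}$ is within $O(t)$ of a multiple of $S_a$. Coordinate $*$ shows that the multiplier is $1+O(t)$. Hence $|\omega_j\cdot(a-a')|\lesssim t+\delta$ for all $j\in C$. These $\omega_j$ span $k$ dimensions, so $\Pr(H\le t)\lesssim(t+\delta)^k$.

Summing over dyadic $t\in[\delta,1]$ and using $k\ge2$ gives $E\min(1,\gamma/H)\lesssim\delta^k+\gamma$. Lemma 3 therefore applies with $r\lesssim\delta^{2k}$ and $\Delta\gtrsim\delta^{k+1}$. ∎

### 5.2 Every non-separable loss

A general quantile loss need not be smooth or piecewise linear. We use the Fourier transform to find directions that play the role of the $\omega_j$. Let $\Omega$ be the support of the Fourier transform of $\ell$, as a tempered distribution, with $0$ removed.

**Lemma 4** *(Splitting) Let $d\ge2$. Either $\ell(u)=\ell_1(u_1)+\ell'(u_2,\dots,u_d)$ in some basis, or $\Omega$ contains a finite set $\Omega_0$ of pairwise non-parallel vectors that spans $\mathbb R^d$ after any one member is deleted.*

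*Proof:* We claim that $\Omega\subset u^\perp\cup u'^\perp$ implies $\partial_u\partial_{u'}\ell=0$. A distribution of finite order is annihilated by a sufficiently high power of any smooth function that vanishes on its support [10, Theorem 2.3.3]. So $\partial_u^N\partial_{u'}^N\ell=0$ for some $N$. Since $\ell$ is Lipschitz, each mollification of it has bounded derivatives of every positive order. A bounded function that is affine along lines is constant along them. This lets us lower each exponent in turn to $1$, which proves the claim.

Taking $u=u'$ shows that $\Omega$ spans $\mathbb R^d$, since $\ell$ is affine on no line through $0$.

Suppose $\Omega$ ceases to span when some line is removed. Then there is a basis $e_1,\dots,e_d$ with $\Omega\subset e_1^\perp\cup e_j^\perp$ for all $j\ge2$. By the claim, $\ell$ splits. Otherwise take a basis from $\Omega$, together with, for each of its members, another basis avoiding that member's line. Keep one vector from each line. ∎

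In the first case, a reduction for $\ell$ gives one for $\ell'$: pad labels with a zero and rescale them. If $\ell$ is not separable, neither is $\ell'$. By induction on $d$, we may therefore assume the second case.

Choose a unit vector $e$ that maximizes $\ell(e)/\ell(-e)$. Call the maximum $\lambda$, and take $g\in\partial\ell(e)$. We have $\lambda\ell(-u)\ge\ell(u)\ge g\cdot u$, with equality at $u=e$. Hence $-g/\lambda\in\partial\ell(-e)$. So masses on opposite sides of a point, along a line parallel to $e$, can balance exactly.

**Lemma 5** *(Smooth Probes) There are a unit vector $h\perp e$ and smooth nonnegative functions $\varphi_1,\dots,\varphi_M$ supported in $B$ with the following properties. Let $U(a)$ be the matrix with rows $\nabla f_{\varphi_i}(a)$. Then $U(0)$ has rank $d$ and its rows sum to zero. Moreover, for $a,a'$ near $0$ with $a-a'=se+bh$, and all $u,u'\in\mathbb R^d$,*

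$$|U(a)u-U(a')u'|\gtrsim|b|\,|u|.\tag{10}$$

*Proof:* Take distinct $\omega,\omega'\in\Omega_0$, not both orthogonal to $e$. The vector $(\omega\cdot e)\omega'-(\omega'\cdot e)\omega$ is nonzero and lies in $e^\perp$. Choose $h\in e^\perp$ orthogonal to none of these vectors and to no member of $\Omega_0\cap e^\perp$. Then $|\omega\cdot(se+bh)|\gtrsim|b|$ for all but at most one $\omega\in\Omega_0$. Those vectors span $\mathbb R^d$, so

$$\max_{\omega\in\Omega_0}|\omega\cdot(se+bh)|\,|\omega\cdot u|\gtrsim|b|\,|u|.\tag{11}$$

Among symmetric matrices, let $\mathcal H$ be the orthogonal complement of $\{N:\langle N,\nabla^2\ell\rangle=0\text{ as a distribution}\}$. It contains every Hessian $\nabla^2f_\varphi(a)$. Taking Fourier transforms shows that it also contains $\omega\omega^\top$ for every $\omega\in\Omega$.

As $\varphi$ varies, the pairs $(\nabla f_\varphi(0),\nabla^2f_\varphi(0))$ span $\mathbb R^d\times\mathcal H$. Indeed, if $(u,N)\in\mathbb R^d\times\mathcal H$ is orthogonal to all of them, then $\langle N,\nabla^2\ell\rangle=\partial_u\ell$ inside $B$. The two sides are homogeneous of degrees $-1$ and $0$. So both vanish everywhere, which gives $u=0$ and $N=0$.

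The gradients $\nabla f_\varphi(0)$ form a convex cone. If $\varphi$ is concentrated near $y\ne0$, then $-y\cdot\nabla f_\varphi(0)>0$, because $\nabla\ell(y')\cdot y'=\ell(y')$. So this cone is all of $\mathbb R^d$. Choose finitely many $\varphi_i$ whose pairs span. If necessary, add one more to make the gradients sum to zero.

Let $N$ be the projection onto $\mathcal H$ of the symmetric part of $(a-a')u^\top$. Let $\bar H_i\in\mathcal H$ be the average Hessian of $f_{\varphi_i}$ on $[a',a]$. Coordinate $i$ of $U(a)u-U(a')u'$ equals

$$\nabla f_{\varphi_i}(a')\cdot(u-u')+\langle\bar H_i,N\rangle.$$

As a linear map of $(u-u',N)\in\mathbb R^d\times\mathcal H$, this is injective when $a=a'=0$, and hence uniformly injective nearby. So

$$|U(a)u-U(a')u'|\gtrsim|N|\gtrsim\max_{\omega\in\Omega_0}|\langle\omega\omega^\top,N\rangle|.$$

The last expression is the left side of (11). ∎

*Proof of the lower bound in Theorem 1(a):* Fix a small constant $\eta>0$, and let $\delta$ be much smaller. Draw $b$ uniformly from $[-\eta,\eta]$ and, independently, $s$ uniformly from $\delta\mathbb Z\cap[-\eta,\eta]$. Put $a=se+bh$ and $y_\pm=bh\pm e/2$.

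Let $C_b$ place mass $\delta$ at each point $bh+te$ with $t\in\delta(\mathbb Z+\frac12)$ and $|t|\le2\eta$. Write $2m_0$ for its total mass. Then $C_b$ has mass $m_0-s$ on the side of $a$ containing $y_+$, and mass $m_0+s$ on the other side.

Let $X_a=\{\xi\in\mathbb R^M:U(a)^\top\xi\in\mathbb Rg\}$. Draw $\xi$ uniformly from the ball of radius $1/4$ in $X_a$ centered at the projection of $(1,\dots,1)$. That vector lies in $X_0$, and $X_a$ varies continuously. So $\xi\in[\frac12,\frac32]^M$ when $\eta$ is small. We have $U(a)^\top\xi=\zeta g$, where $\zeta=\xi\cdot U(a)e/\ell(e)$. Put

$$P=m[y_+]+\lambda[y_-]+C_b+\delta\sum_i\xi_i\varphi_i,\qquad Z=\gamma[y_+],$$

$$m=1-m_0+m_0/\lambda+(1+1/\lambda)s+\delta\zeta,\qquad\gamma=K\delta^2.$$

Here $K$ is a large constant, and $m\in[\frac12,2]$ for small $\eta$ and $\delta$.

Each unit of mass on the line contributes the subgradient $-g$ or $g/\lambda$ at $a$, according to its side. The smooth part contributes $\delta\zeta g$. The choice of $m$ makes the sum zero, so $a$ minimizes $f_P$.

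On the segment between $a\pm\delta e/2$, the mass on the line contributes an affine function, and the rest has second derivative $O(\delta)$. So $f_P$ rises by $O(\delta^3)$ at the endpoints, while $f_Z$ changes by $\mp\gamma\delta\ell(e)/2$. For large $K$, (8) holds with $\Delta=\delta^3$.

Now fix $v$. Put $\beta_i=v(\varphi_i)$ and $\sigma=v(y_+)$, which is a function of $b$. Let $\nu$ be the average of the law of $y_+$ and the normalized $\varphi_i$, so that $E|\sigma|+|\beta|\lesssim\int|v|\,d\nu$. Then $v(Z)=\gamma\sigma$ and

$$v(P)=\alpha_b+(1+1/\lambda)\sigma s+\delta\,\beta'\cdot\xi,\qquad\beta'=\beta+\sigma U(a)e/\ell(e),$$

where $\alpha_b$ depends only on $b$.

Fix $b$ with $\sigma\ne0$. The event $|v(P)|<\gamma|\sigma|$ is possible for only $O(1+|\beta|/|\sigma|)$ values of $s$, each of probability $O(\delta)$. Given $s$, it has probability $O(\min(1,\delta|\sigma|/d_a))$, where

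$$d_a=\operatorname{dist}(\beta',X_a^\perp)=\min_{u:\ g\cdot u=\sigma}|\beta+U(a)u|.$$

The equality holds because $X_a^\perp=\{U(a)u:g\cdot u=0\}$ and $g\cdot e=\ell(e)$. Since $U(a)$ is uniformly injective, $d_a\ge c_1|\sigma|-|\beta|$ for a constant $c_1>0$. There are two cases.

- If $c_1|\sigma|\ge2|\beta|$, then $d_a\gtrsim|\sigma|$. This $b$ contributes $O(\gamma\delta^2|\sigma|)$ to (9).
- Otherwise it contributes $O\big(\gamma\delta|\beta|\min(1,\delta/H(b))\big)$. Here $H(b)$ is the least distance from $\beta/|\beta|$ to the range of $U(se+bh)$ over $|s|\le\eta$.

Suppose $H(b),H(b')\le t\le\frac12$. Then $\beta/|\beta|$ is within $t$ of some $U(a)u$ and some $U(a')u'$, with $a,a'$ on the two lines and $|u|\gtrsim1$. By (10), $|b-b'|\lesssim t$. Therefore $\Pr(H\le t)\lesssim t$, and $E\min(1,\delta/H)\lesssim\delta\log\frac1\delta$.

So (9) holds with $r\lesssim\delta^4\log\frac1\delta$. Since $\Delta=\delta^3$, Lemma 3 completes the proof. ∎

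## 6 Related Work

The closest work is Quanting [12], together with the Probing reduction [13] on which it builds. Ehm et al. [8] show that consistent scoring functions for a scalar quantile are mixtures of binary decision losses. Theorem 1(a) shows that a non-separable quantile loss does not even have its regret bounded linearly by that of a finite-weight mixture.

For general losses, sensitive error correcting output codes [11] and quadratic surrogates for structured prediction [6] give square-root bounds. The filter tree [4] is linear, but its cost-sensitive bound grows with the number of actions, and it needs several rounds. Beygelzimer et al. [2] explain why such adaptivity is undesirable. Frongillo and Waggoner [9] prove linear bounds for consistent polyhedral surrogates of finite problems, and observe that known bounds are typically linear or square-root. We know of no earlier work that determines the optimal exponent for a non-separable quantile loss.

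Several of our ingredients are borrowed:

- Tree questions combine Probing with the conditional probability tree [3]. Level questions are Probing with non-uniform thresholds.
- Least-cost decoding is in the spirit of loss-based decoding [1], and the Gaussian formula for the norm is classical.
- Cohen et al. [7] exploit the fact that the geometric median objective has only one poorly conditioned direction. Theorem 3 uses the same fact.
- Lemma 3 is a two-point argument, related to the lower bound in [9] and to comparisons of the value of information [15].

## 7 Conclusion

Among quantile losses, a one-round reduction with linear regret exists exactly when Quanting can be applied coordinate by coordinate. No loss has an optimal exponent strictly between $3/4$ and $1$. Geometric quantiles attain $3/4$ in every dimension $d\ge2$, and two rounds are necessary and sufficient for them to reach exponent $1$. Aggregated losses have exponents $1,\frac34,\frac23,\frac58,\dots$ according to their width.

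We have not closed the logarithmic gaps or found the exact exponent of every other quantile loss. Our constants for geometric losses are finite for each $|\tau|<1$, but they are not uniform as a nonzero $|\tau|$ approaches $0$ or $1$. We claim polynomial running time in the dimension only for Sliced Quanting, and we have not tested it experimentally.
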